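# The Sample Complexity of Certifying Emergence and Plateaus in the Concept-Text Model of Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small pilot runs are used to forecast whether a larger language model will stay on a plateau or show an emergent capability. We determine how large the pilot must be for such a forecast to be reliable, in the framework where $R$ concepts are learnt from $cR$ random texts by the peeling decoder of low-density parity check (LDPC) codes. A forecaster is *honest* if its interval for the fraction of concepts learnt is asymptotically valid for every distribution of texts. The true distribution may be any one in which each set of $j$ concepts has probability at most $(\Delta/R)^j$, with $\Delta$ fixed and $c$ away from transition points. We find three regimes. With $o(\sqrt R)$ pilot texts, no honest forecaster can promise that a positive fraction is learnt. Between $\sqrt R$ and $R/\sqrt{\ln R}$ texts, the narrowest honest interval runs exactly from the belief propagation value, which is the truth, up to the Maxwell value. With $\omega(R/\sqrt{\ln R})$ texts, it shrinks to a point. The lower bounds hold even for a forecaster that has guessed the true distribution. The matching upper bounds take such a guess and verify its prediction. In the binomial model of Nayak and Varshney with six concepts per text on average, a pilot in the middle regime cannot rule out emergence at any data size between $R$ and about $4.53R$.

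## 1 Introduction

Decisions about training a large language model rest on experiments with far less data. For the loss, such extrapolation has worked well [2, 3]. For individual capabilities it is less dependable, since performance can stay flat over a long range and then rise abruptly [4]. Finer metrics [5, 6] and finetuning experiments [7] have been proposed as early warnings. These proposals raise a prior question: does a small sample of the data contain the information needed to tell when a plateau will end?

Here we answer this question in a graph-based framework. Arora and Goyal [8] described language by a bipartite graph of skills and texts, and Liao et al. [9] modeled learning on such a graph as iterative decoding. Nayak and Varshney [1] used this analogy to account for compute-optimal scaling and, with an added skill hierarchy, for emergence and plateaus. They suggest that a plateau may precede a further emergence, and that such a theory could help regulators relate capabilities to resources.

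All of these works compute a learning curve from a text distribution that is assumed known. So does the rigorous analysis of peeling by Darling and Norris [10]. Recent work on text hypergraphs similarly derives the tipping point of a randomized corpus from its frequencies and sentence lengths [11]. None of these calculations says how much data is needed before the computed curve can be trusted. Assumption-free extrapolation is understood for the number of unseen species [12], which is the case of one concept per text, and related results estimate component counts from sampled subgraphs [13]. Those quantities do not have the discontinuous cascades that produce emergence.

Our approach is to require that a forecast be valid for every text distribution, and then to ask how narrow it can be on a given one. Two values from coding theory govern the answer. One is the value reached by belief propagation. The other comes from the Maxwell construction [14], and spatial coupling is known to let iterative decoding reach it [15, 16, 17]. We show that spatial coupling can be hidden inside a language so that a pilot does not detect it, and we find the pilot size at which hiding becomes impossible.

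The contributions are as follows. They concern the peeling learner, a true language that is *spread* (Section 2.1), and a data size that is *regular* (Section 2.2).

1. Given a correct candidate language, $\omega(\sqrt R)$ texts certify that performance lies between the belief propagation and Maxwell values. With $o(\sqrt R)$ texts, no positive lower bound can be certified.
2. Every spread language can be imitated, on pilots of $o(R/\sqrt{\ln R})$ texts, by a language on which peeling comes arbitrarily close to the Maxwell value. Hence this interval cannot be narrowed.
3. Given a correct candidate, $\omega(R/\sqrt{\ln R})$ texts certify the belief propagation value itself.
4. For the binomial model of [1] we compute the range of data sizes on which the two values differ. Its width is exponential in the mean text degree.

The two kinds of assurance therefore have very different costs. Showing that an emergence will have happened takes about the square root of the training data. Showing that it will not have happened takes, where the two values differ, all but a factor $\sqrt{\ln R}$ of it. The second kind is the one a safety evaluation needs.

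## 2 Graph-based framework

### 2.1 Texts, concepts, and languages

A text piece is identified with the set $t\subseteq[R]$ of concepts it involves. A *language* is a probability distribution $\nu$ on such sets. A *corpus of size* $T$ consists of $\mathrm{Poisson}(T)$ independent texts. As in [1], model size is proportional to $R$ and dataset size to $T$, so equal scaling means $T=cR$ for a constant $c>0$. The set $t$ then occurs a Poisson number of times with *intensity* $\lambda^\nu_t=cR\,\nu(t)$, independently for different $t$.

We write $\nu$ for an arbitrary language and $\mu$ for the true one, and we drop the superscript for $\mu$. We assume that $\mu$ is *spread*: for a constant $\Delta\ge1$,
$$\mu(t)\le(\Delta/R)^{|t|}\quad\text{for all }t. \tag{1}$$

The binomial model of [1], in which each concept enters a text independently with probability $d/R$, is spread. So is any bounded distribution of text degrees with uniformly chosen concepts. Any language with bounded density relative to one of these is also spread, which allows unequal frequencies, topics, and prerequisites. Concepts of frequency much larger than $1/R$ are excluded.

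### 2.2 Notation

Limits are taken as $R\to\infty$, and "whp" means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. Constants may depend on $c$, $\Delta$ and the accuracy parameters, but not otherwise on the languages. For $x\in\mathbb R^R$ let $\|x\|=R^{-1}\sum_r|x_r|$.

For $x\in[0,1]^R$, the *field* at concept $r$ is
$$h^\nu_r(x)=\sum_{t\ni r}\lambda^\nu_t\prod_{s\in t\setminus r}x_s .$$
Sets are identified with their indicator vectors. From (1), with $L=c\Delta^2e^\Delta$,
$$\mu\{t: t\supseteq t_0\}\le e^\Delta(\Delta/R)^{|t_0|},\qquad h_r\le L,\qquad |h_r(x)-h_r(x')|\le L\|x-x'\|. \tag{2}$$

Given a cutoff $k$, call $t$ *short* if $|t|\le k$ and *long* otherwise. Under $\mu$, the long texts containing a given concept have total intensity at most $\varepsilon_k=c\Delta\sum_{j\ge k}\Delta^j/j!$. All long texts together have intensity at most $\varepsilon_kR$. Note that $\varepsilon_k\to0$ as $k\to\infty$.

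Let $G(v)=1-e^{-\max(v,0)}$ and $\psi(a)=a+(1-a)\ln(1-a)$, so that $\psi'(a)=-\ln(1-a)$. The *potential* of $\mu$ is $U=Q-\Psi$, where
$$Q(x)=\frac1R\sum_t\lambda_t\prod_{r\in t}x_r,\qquad \Psi(x)=\frac1R\sum_r\psi(x_r).$$
For real $\gamma$, define two vectors in $[0,1]^R$:

- $x^\gamma$ is the least solution of the density evolution equations $x_r=G(h_r(x)+\gamma)$;
- $y^\gamma$ is a global maximizer of $U(x)+\gamma\|x\|$.

For a sequence of languages $\mu=\mu_R$, we call $c$ *regular* if there are numbers $f^-$ and $f^+$ with
$$\lim_{\gamma\to0}\limsup_{R\to\infty}\Big(\big|\|x^\gamma\|-f^-\big|+\big|\|y^\gamma\|-f^+\big|\Big)=0 .$$
This says that the two limits exist and do not jump under a small change in the fields. We call $f^-$ the *belief propagation value* and $f^+$ the *Maxwell value*.

### 2.3 Learning concepts by peeling

The learner starts with no concepts. It learns $r$ whenever $r$ is the only unlearnt concept of some text in the corpus. Let $K$ be the final set of learnt concepts, and let $F_\nu=|K|/R$.

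We use an equivalent description with independent thresholds. The device is due to Sellke [18] for epidemics, and the exploration behind it is that of [10].

**Lemma 1.** *Let $X_1,\dots,X_R$ be independent and uniform on $(0,1)$, and let $\theta_r=\psi'(X_r)$. For every language $\nu$, the set $K$ has the same law as the set obtained from $\emptyset$ by repeatedly adding any $r$ whose field $h_r^\nu$ at the current set is at least $\theta_r$.*

*Proof.* Both rules are monotone, so we may run them in parallel rounds $\emptyset=K_0\subseteq K_1\subseteq\cdots$. In round $j$, peeling inspects, for each $r\notin K_j$, those sets $t$ with $t\setminus K_j=\{r\}$ that it has not inspected before. These families are disjoint for different $r$. The family of $r$ has intensity $h^\nu_r(K_j)-h^\nu_r(K_{j-1})$, where the second term is absent for $j=0$.

Given the past, each $r\notin K_j$ therefore joins independently, with probability $G$ of this difference. The threshold rule has the same transition probabilities, because the $\theta_r$ are independent unit exponentials. ∎

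From now on we use this description. Then $h_r^\nu(K)<\theta_r$ for $r\notin K$. If $K$ is listed in the order of addition, then for $r\in K$,
$$\theta_r\le\text{total intensity of the texts }t\subseteq K\text{ whose last member is }r. \tag{3}$$
We write $K[x]=\{r:X_r\le x_r\}$, a set of size $R\|x\|+o(R)$.

### 2.4 Defining a forecast

A *pilot* is a corpus of size $n$, independent of the training corpus. A *forecaster* is a possibly randomized map from pilots to intervals $I$. It is *honest* if
$$\sup_\nu\ \Pr\{F_\nu\notin I\}\to0,$$
where both corpora are drawn from $\nu$ and the supremum runs over all languages on $[R]$. Always answering $[0,1]$ is honest. We ask how narrow the answer can be when the language is $\mu$.

The forecaster sees the whole concept-text graph of the pilot and has unlimited computation. It can therefore reproduce any training runs and any metrics based on those texts. It may also be designed with $\mu$ in mind, as when a modeler proposes a candidate language and checks it against data. Honesty means that a wrong candidate must not lead to a wrong forecast.

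## 3 Explaining the three regimes

**Theorem 1. Sample complexity of forecasting:** *Let $\mu$ be spread, let $c$ be regular, and fix $\varepsilon>0$. Then $F_\mu\to f^-$ in probability. When the pilot is drawn from $\mu$, the following hold whp.*

*(a) If $n=o(\sqrt R)$, the interval of any honest forecaster has lower end at most $\varepsilon$.*

*(b) If $n=\omega(\sqrt R)$, some honest forecaster, built from $\mu$, outputs $[f^--\varepsilon,\ f^++\varepsilon]$.*

*(c) If $n=o(R/\sqrt{\ln R})$, the interval of any honest forecaster has lower end at most $f^-+\varepsilon$ and upper end at least $f^+-\varepsilon$.*

*(d) If $n=\omega(R/\sqrt{\ln R})$, some honest forecaster, built from $\mu$, outputs $[f^--\varepsilon,\ f^-+\varepsilon]$.*

The second threshold has a simple origin. To leave a plateau early, learning must spread from a set too small to notice to a set of linear size, which takes order $\ln R$ doublings. Each doubling needs a closely knit group of concepts. Whatever its size, such a group produces about $(n/R)^2$ pairs of pilot texts that share two concepts. The groups become visible when $(n/R)^2\ln R$ is large.

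The theorem follows from five propositions. In each of them $\mu$ is spread, $\gamma\in(0,1)$ is fixed, and regularity is not needed.

### 3.1 What a pilot can certify

A statement about $\nu$ or $F_\nu$ can be *certified* if some test of the pilot accepts whp under $\mu$ and
$$\sup_\nu\Pr\{\text{the test accepts and the statement is false}\}\to0 .$$
A bounded number of such statements can be certified together.

A *probe* is a function $\phi(t,r)\in[0,1]$ that vanishes unless $r\in t$. It defines a vector $\nu[\phi]$ with entries $\sum_t\lambda_t^\nu\phi(t,r)$. For $r\ne s$, let $A_{rs}$ be the total $\nu$-intensity of the short texts containing both $r$ and $s$.

**Lemma 2.** *Fix $k\ge2$. If $n=\omega(\sqrt R)$, the following can be certified, for some $\Gamma=o(R)$.*

- *(P1) $\|\nu[\phi]-\mu[\phi]\|=o(1)$ for each of a bounded number of given probes supported on short texts.*
- *(P2) Long texts have total $\nu$-intensity at most $3\varepsilon_kR$.*
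- *(P3) There is a set $V$ of at most $2\ln R$ concepts with $\sum_{r\notin V}\sum_{s\ne r}A_{rs}^2\le\Gamma$.*

*If $n=\omega(R/\sqrt{\ln R})$, we may take $\Gamma=o(\ln R)$ and also certify:*

- *(P4) $\|\nu[\phi]-\mu[\phi]\|\le R^{-1/5}$ for a given probe supported on texts with $|t|\le\ln R$, and texts with $|t|>\ln R$ have total $\nu$-intensity at most $\sqrt R$.*

The proof is in Appendix A. We always include in (P1) the probe $\mathbf 1\{r\in t,\ |t|\le k\}$. With (2), this gives:
$$\text{the short texts meeting any set of }o(R)\text{ concepts have total $\nu$-intensity }o(R). \tag{4}$$

Next consider sums $Y_r=\sum_{t\ni r,\,|t|\le k}\lambda^\nu_t\,\varphi_{t,r}$, where $\varphi_{t,r}\in[0,1]$ depends only on $(X_s)_{s\in t}$. Changing $X_s$ changes $Y_r$ by at most $A_{rs}$. The Efron–Stein inequality and (P3) give the first bound below. The second follows from Cauchy–Schwarz, with (4) covering $r\in V$:
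$$\sum_{r\notin V}\mathbb E\operatorname{Var}(Y_r\mid X_r)\le\Gamma,\qquad \sum_r\mathbb E\big|Y_r-\mathbb E[Y_r\mid X_r]\big|=o(R). \tag{5}$$

In the next three proofs, $\nu$ is any language with the certified properties.

### 3.2 Emergence

**Proposition 1. Certified floor:** *If $n=\omega(\sqrt R)$, then $F_\nu\ge\|x^{-\gamma}\|-\gamma$ can be certified.*

*Proof.* Choose $k$ with $\varepsilon_k\le\gamma/4$ and an integer $J\ge2L/\gamma$. Let $u^0=0$ and $u^{j+1}_r=G(h_r(u^j)-\gamma/2)$. The iterates increase, so $\|u^{j+1}-u^j\|\le1/J$ for some $j<J$. By (2), $u_r^{j+1}\ge G(h_r(u^{j+1})-\gamma)$ for all $r$. Any vector with this property dominates the least fixed point, so $u^J\ge x^{-\gamma}$.

Use the probes $\phi_j(t,r)=\prod_{s\in t\setminus r}u^j_s$ on short texts, for $j<J$. We show by induction that $|K[u^j]\setminus K|=o(R)$. This is clear for $j=0$.

Let $Y_r$ be the part of $h_r^\nu(K[u^j])$ that comes from short texts. It is independent of $X_r$ and has mean $\nu[\phi_j]_r$. Also $\mu[\phi_j]_r\ge h_r(u^j)-\gamma/4$. By (P1) and (5),
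$$\sum_r\big(h_r(u^j)-\gamma/4-Y_r\big)_+=o(R).$$
By the induction hypothesis and (4), $\sum_r(Y_r-h^\nu_r(K))_+=o(R)$.

Every $r\in K[u^{j+1}]\setminus K$ satisfies $h_r^\nu(K)<\theta_r\le h_r(u^j)-\gamma/2$. It therefore contributes at least $\gamma/4$ to these two sums together. So there are $o(R)$ such concepts, which completes the induction. Hence $F_\nu\ge\|u^J\|-o(1)$. ∎

### 3.3 The Maxwell ceiling

An upper bound must exclude cascades of any duration, so checking a bounded number of rounds is not enough. We instead test a dual certificate, in the spirit of load balancing on hypergraphs [20]. It divides the intensity of each text among its concepts so that those outside a set $K^*$ receive less than their thresholds.

**Proposition 2. Certified ceiling:** *If $n=\omega(\sqrt R)$, then $F_\nu\le\|y^{2\gamma}\|+3\gamma$ can be certified.*

*Proof.* **The certificate.** Fix a large integer $m$, and put $e_b=\psi'((b-1)/m)$ for $b\in[m]$. A *cell* is a nonempty short text $t$ together with levels $(b_s)_{s\in t}\in[m]^t$. Its members are the pairs $(s,b_s)$, and its weight is $\lambda_tm^{-|t|}$. Let $S^*\subseteq[R]\times[m]$ maximize
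$$\Phi(S)=(\text{weight of the cells inside }S)-\frac1m\sum_{(r,b)\in S}(e_b-\gamma).$$

The first term depends only on the proportions $x_r=|\{b:(r,b)\in S\}|/m$. A maximizer thus uses the lowest levels of each concept. For such sets, $\Phi(S)/R$ equals $U(x)+\gamma\|x\|$ up to an additive constant and an error that tends uniformly to zero as $k,m\to\infty$. Moreover $Q$ is Lipschitz and $\psi$ is uniformly continuous. We can therefore fix $k$ and $m$ so that $3\varepsilon_k\le\gamma^2$ and the proportions $x^*$ of $S^*$ maximize $U+\gamma\|\cdot\|$ over $[0,1]^R$ to within $\gamma^2$. Adding the inequalities
$$U(x^*)+\gamma\|x^*\|\ge U(y^{2\gamma})+\gamma\|y^{2\gamma}\|-\gamma^2,\qquad U(y^{2\gamma})+2\gamma\|y^{2\gamma}\|\ge U(x^*)+2\gamma\|x^*\|$$
gives $\|x^*\|\le\|y^{2\gamma}\|+\gamma$.

For every $S$ disjoint from $S^*$ we have $\Phi(S^*\cup S)\le\Phi(S^*)$. So the cells inside $S^*\cup S$ but not inside $S^*$ weigh at most $\sum_{(r,b)\in S}(e_b-\gamma)/m$. This is Hall's condition. By max-flow min-cut, every cell not inside $S^*$ can be divided among its members outside $S^*$ so that each $(r,b)\notin S^*$ receives weight at most $(e_b-\gamma)/m$. Cells of weight zero are divided arbitrarily among such members. Cells inside $S^*$ give out no shares.

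**Testing it.** Give concept $r$ the level $b_r=\lceil mX_r\rceil$, so that $e_{b_r}\le\theta_r$. Let $K^*=\{r:(r,b_r)\in S^*\}=K[x^*]$. Let $\varphi_{t,r}$ be the fraction of the cell $(t,(b_s)_{s\in t})$ that goes to $r$, and form $Y_r$ as in (5).

Use the $m$ probes $\phi_b(t,r)=\mathbb E[\varphi_{t,r}\mid b_r=b]$. Then $\mathbb E[Y_r\mid X_r]=\nu[\phi_{b_r}]_r$, and by construction $\mu[\phi_b]_r\le e_b-\gamma$ for $(r,b)\notin S^*$. By (P1) and (5),
$$\sum_{r\notin K^*}(Y_r-\theta_r+\gamma)_+=o(R). \tag{6}$$

**Using it.** Let $D=K\setminus K^*$. A short text $t\subseteq K$ whose last member is in $D$ is divided entirely among members of $D$. Summing (3) over $D$ and using (P2),
$$\sum_{r\in D}\theta_r\le\sum_{r\in D}Y_r+\gamma^2R .$$
With (6), this gives $\gamma|D|\le\gamma^2R+o(R)$. Thus $F_\nu\le\|x^*\|+\gamma+o(1)$. ∎

### 3.4 Plateaus

**Proposition 3. Certified plateau:** *If $n=\omega(R/\sqrt{\ln R})$, then $F_\nu\le\|x^\gamma\|+\gamma$ can be certified.*

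*Proof.* Choose $k$ with $\varepsilon_k\le\gamma/8$. Let $K^*=K[x^\gamma]$ and $D=K\setminus K^*$. Every $r\in D$ has $\theta_r>h_r(x^\gamma)+\gamma$. Put
$$Y_r=\sum_{t\ni r,\ |t|\le k}\lambda_t^\nu\,\mathbf 1\{t\setminus r\subseteq K^*\}+\sum_{t\ni r,\ k<|t|\le\ln R}\lambda_t^\nu .$$
Then $\mathbb EY_r=\nu[\phi]_r$ for a probe $\phi$ satisfying $\mu[\phi]_r\le h_r(x^\gamma)+\gamma/8$. Use this probe in (P4).

Call $r$ *exceptional* if one of the following holds.

1. $r\in V$. There are $O(\ln R)$ such concepts.
2. $\nu[\phi]_r>\mu[\phi]_r+\gamma/8$. There are $O(R^{4/5})$, by (P4).
3. $r\notin V$ and $Y_r>\mathbb EY_r+\gamma/4$. The expected number is $O(\Gamma)$, by (5) and Chebyshev's inequality.
4. The texts $t\subseteq K$ with $|t|>\ln R$ and last member $r$ have intensity above $\gamma/4$. There are $O(\sqrt R)$, by (P4).

So whp the number $N_0$ of exceptional concepts is at most $R^{9/10}$.

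List $D$ in the order of addition. Suppose that its $i$th element $r$ is not exceptional, so that $Y_r\le h_r(x^\gamma)+\gamma/2$. A short text counted in (3) is either counted in $Y_r$ or contains an earlier element of $D$. Hence
$$h_r(x^\gamma)+\gamma<\theta_r\le Y_r+\frac\gamma4+\sum_{s\in D\text{ before }r}A_{rs}.$$
The last sum exceeds $\gamma/4$ and has fewer than $i$ terms. By Cauchy–Schwarz, $\sum_sA_{rs}^2\ge\gamma^2/(16i)$.

Now sum over the non-exceptional elements of $D$. The total is smallest if the exceptional elements come first, so (P3) gives
$$\Gamma\ge\frac{\gamma^2}{16}\sum_{N_0<i\le|D|}\frac1i\ge\frac{\gamma^2}{16}\ln\frac{|D|+1}{N_0+1}.$$
Since $\Gamma=o(\ln R)$, we get $|D|\le R^{9/10+o(1)}$. Thus $F_\nu\le\|x^\gamma\|+o(1)$. ∎

### 3.5 What a pilot cannot certify

A random language $\nu$ *imitates* $\mu$ if the law of its pilot, averaged over $\nu$, is within total variation distance $o(1)$ of the law of the pilot from $\mu$.

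**Proposition 4. Hidden emergence:** *If $n=o(R/\sqrt{\ln R})$, some random language $\nu$ imitates $\mu$ and has $F_\nu\ge\|y^{-\gamma}\|-2\gamma$ whp.*

We need a form of threshold saturation whose constants do not depend on $R$. Write $y=y^{-\gamma}$. For a sequence $u=(u_i)_{i\in\mathbb Z}$ of vectors in $[0,1]^R$ and a width $w$, put
$$\bar u_\ell=\frac1w\sum_{i=\ell-w+1}^{\ell}u_i,\qquad H_{i,r}(u)=\frac1w\sum_{\ell=i}^{i+w-1}h_r(\bar u_\ell).$$
Hold $u_i^j=y$ for $i\le0$ and $u^j_i=0$ for $i>B$. For $1\le i\le B$, start from $u_i^0=0$ and iterate
$$u^{j+1}_{i,r}=\min\big\{y_r,\ G\big(H_{i,r}(u^j)-\gamma/4\big)\big\}. \tag{7}$$

**Lemma 3.** *There are positive integers $w,B,J$, depending only on $L$ and $\gamma$, such that $u^J_1=y$.*

The proof is in Appendix B.

*Proof of Proposition 4.* **The language.** We superimpose on $\mu$ a chain of overlapping topics whose sizes grow geometrically. Take $w,B,J$ from Lemma 3. Choose $k$ and $\delta>0$ with
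$$\varepsilon_k\le\gamma/16,\qquad w\delta L\le\gamma/16,\qquad (B+w)\delta\le\gamma .$$

There are blocks $1,\dots,M$ and topics $w,\dots,M$. Topic $\ell$ consists of blocks $\ell-w+1,\dots,\ell$. It has weight $\alpha_\ell\propto(1+\delta)^\ell$, and the weights sum to one. Set $\alpha_\ell=0$ for other $\ell$. Let $S=(\ln R)^{1/5}$, and let $M$ be the largest integer for which $R\alpha_w\ge S$. Then $M=\Theta(\ln R)$ and $R\alpha_w=O(S)$.

Put each concept $r$ independently in a block $z_r$, with
$$\Pr\{z_r=i\}=a_i=\frac1w\sum_{\ell=i}^{i+w-1}\alpha_\ell .$$
Let $g_\ell(i)=1/(wa_i)$ if block $i$ belongs to topic $\ell$, and $g_\ell(i)=0$ otherwise. Then
$$\mathbb Eg_\ell(z_r)=1,\qquad\sum_\ell\alpha_\ell g_\ell(i)=1,\qquad g_\ell\le1/\alpha_\ell. \tag{8}$$
Define
$$W_t=\sum_\ell\alpha_\ell\prod_{r\in t}g_\ell(z_r)\quad\text{for short }t,\qquad W_t=1\quad\text{for long }t.$$

Give each text $t$ the mass $\mu(t)W_t$. As a seed, add mass $S/R$ to the singleton $\{r\}$ for each $r$ with $z_r\le w$. Normalize to obtain $\nu$. Appendix C shows that the normalizing constant is $1+o(1)$ and that $\nu$ imitates $\mu$. It remains to bound $F_\nu$.

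**The fields.** For $w\le p\le M-B-w$ and $0\le j\le J$, let
$$K^{p,j}=\{s:X_s\le u^j_{z_s-p,\,s}\}.$$
Condition on $z_r=i$, where $p<i\le p+B$. Before normalization, the reweighted short texts give $K^{p,j}$ the field $\sum_\ell\alpha_\ell g_\ell(i)P_\ell$ at $r$, where
$$P_\ell=\sum_{t\ni r,\ |t|\le k}\lambda_t\prod_{s\in t\setminus r}\xi_s,\qquad \xi_s=g_\ell(z_s)\mathbf 1\{s\in K^{p,j}\}.$$
The $\xi_s$ are independent, lie in $[0,1/\alpha_\ell]$, and have means $\bar u^j_{\ell-p,s}\le1$. So $\mathbb EP_\ell\ge h_r(\bar u^j_{\ell-p})-\varepsilon_k$. We claim that
$$\mathbb E(P_\ell-\mathbb EP_\ell)^4=O\big((R\alpha_\ell)^{-2}\big). \tag{9}$$

To see this, expand the left side over quadruples of sets $t\setminus r$. A quadruple contributes only if each of its sets meets another. If the sizes sum to $a$ and the union has size $b$, this forces $a-b\ge2$. There are $O(R^b)$ such quadruples. By (1), each has coefficient $O(R^{-a})$, and its centered moment is at most $16\alpha_\ell^{-(a-b)}$ in absolute value. Their total is $O((R\alpha_\ell)^{-(a-b)})$, which proves (9).

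Topic $\ell$ contains $O(R\alpha_\ell)$ concepts in expectation, and each is involved in boundedly many pairs $(p,j)$. By (9), the probability that any of the sums $P_\ell$ falls more than $\gamma/16$ below its mean is
$$O\Big(\sum_\ell\frac1{R\alpha_\ell}\Big)=O(1/S)=o(1).$$
For the blocks in question, $\alpha_\ell g_\ell(i)\ge(1-w\delta)/w$ for all $i\le\ell<i+w$. Hence, whp, for all $p$, $j$ and $r$ with $p<z_r\le p+B$,
$$h^\nu_r(K^{p,j})\ge H_{z_r-p,\,r}(u^j)-\gamma/4. \tag{10}$$

**The cascade.** The seed has $O(S)$ concepts in expectation, each with field at least $cS/2$ at the empty set. So whp all of them are learnt, and $K^{w,0}\subseteq K$.

By (7) and (10), $K^{p,j}\subseteq K$ implies $K^{p,j+1}\subseteq K$. By Lemma 3, $K^{p+1,0}\subseteq K^{p,J}$. By induction, $K$ contains every $r$ with $X_r\le y_r$ and $z_r\le M-B-w$. The other blocks have total probability at most $(B+w)\alpha_M\le(B+w)\delta\le\gamma$ for large $R$. Thus $F_\nu\ge\|y\|-\gamma-o(1)$. ∎

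**Proposition 5. Hidden failure:** *If $n=o(\sqrt R)$, some random language $\nu$ imitates $\mu$ and has $F_\nu\le2\gamma$ whp.*

*Proof.* Let $P$ contain each concept independently with probability $\gamma$. Put $W_t=\gamma^{-|t|}\mathbf 1\{t\subseteq P\}$ and $\nu(t)\propto\mu(t)W_t$. Only concepts in $P$ can be learnt, and $|P|\le2\gamma R$ whp. Imitation is verified in Appendix C. ∎

*Proof of Theorem 1.* By regularity, we can take $\gamma$ so small that each bound in Propositions 1–4 is eventually within $\varepsilon$ of the corresponding value $f^\pm$, and $2\gamma\le\varepsilon$.

For (b), run the tests of Propositions 1 and 2. Output the stated interval if both accept, and $[0,1]$ otherwise. For (d), do the same with Propositions 1 and 3. Honesty in (d), applied with $\nu=\mu$ and arbitrary $\varepsilon$, gives $F_\mu\to f^-$. This convergence gives the bound on the lower end in (c).

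Under the random language of Proposition 4, an honest forecaster has upper end at least $f^+-\varepsilon$ whp. By imitation, the same holds under $\mu$, which completes (c). Part (a) follows in the same way from Proposition 5. ∎

### 3.6 The binomial model

Let $\mu$ be the language of [1], with mean text degree $d>e$. Let $s_1<1<s_2$ be the roots of $d\,se^{-s}=1$, and put $c_*=(s_1/d)\,e^{1/s_1}$.

**Corollary 1.** *We have $c_*>1$, and every $c\notin\{1,c_*\}$ is regular. If $c<1$ or $c>c_*$, then $f^-=f^+$. If $1<c<c_*$, then $f^-<1-e^{-s_1}$ and $f^+>1-e^{-s_2}$.*

*Proof.* Uniformly in $x$, we have $Q(x)=ce^{-d(1-\|x\|)}+o(1)$ and $h_r(x)=cd\,e^{-d(1-\|x\|)}+o(1)$. Also $\Psi(x)\ge\psi(\|x\|)$, with equality for constant vectors. Both values are therefore determined by the scalar potential $ce^{-d(1-a)}-\psi(a)$.

With $a=1-e^{-s}$, its stationary points solve
$$c=(s/d)\exp(de^{-s}).$$
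The right side increases to $c_*$ on $(0,s_1)$, decreases on $(s_1,s_2)$, and then increases to infinity. Roots on the two increasing branches are the local maxima.

Take $c=1$, and write $v=e^{-s}$ and $v'=e^{-dv}$. The equation becomes $v=e^{-dv'}$, and at a root the potential equals $v+v'+dvv'-1$. The root with $v=v'$ has $dse^{-s}=(dv)^2>1$, because $dve^{dv}=d>e$. It lies on the decreasing branch, so there are three roots and $c_*>1$. The map $v\mapsto v'$ exchanges the two outer roots, so their potentials are equal.

The derivative of the potential in $c$ is strictly increasing in $a$. Hence the unique global maximum is the lower root for $c<1$ and the upper root for $c>1$. The least root is simple unless $c=c_*$. A simple least root and a unique maximizer both move continuously with $\gamma$, which gives regularity. ∎

For $d=6$, the value used in [1], we have $c_*\approx4.53$. At $c=2$ the model learns about $3.6\%$ of the concepts, while $f^+>0.9999$. An honest forecaster with $o(R/\sqrt{\ln R})$ texts cannot exclude either outcome. As $d\to\infty$, $c_*\sim e^{d-1}/d^2$, so the range of data sizes on which emergence cannot be ruled out grows exponentially with the text degree.

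## 4 Conclusion

We determined how much pilot data is needed to certify the performance of the peeling learner on any spread language at a regular data size. About $\sqrt R$ texts confine performance between the belief propagation and Maxwell values. No further narrowing is possible until the pilot reaches order $R/\sqrt{\ln R}$, and beyond that order the interval closes. This gives the Maxwell value a statistical meaning: it is the highest performance that a pilot in the middle regime cannot exclude.

Several questions remain. Our positive results verify a candidate language, and we have not determined what is achievable when no candidate is available. The imitating language of Proposition 4 contains very small topics and is not itself spread. A forecaster who assumes that such topics are absent escapes that lower bound, but cannot check the assumption from the pilot. It would also be interesting to treat true languages with Zipf frequencies, the skill hierarchy of [1], and the window $n\asymp R/\sqrt{\ln R}$. Whether trained neural networks behave like the peeling learner in these respects is an empirical question that we do not address.

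## A Testing the pilot: proof of Lemma 2

We use the following result on identity testing [19], amplified by majority vote. For a known distribution $q$ on $N$ points, there is a test using $O(\sqrt N\,\zeta^{-2}\ln(1/\eta))$ samples that accepts $q$ with probability at least $1-\eta$. It accepts any distribution at $\ell_1$ distance more than $\zeta$ from $q$ with probability at most $\eta$.

By thinning the pilot, we may assume $n\le R/(\ln R)^{1/4}$. This preserves both hypotheses on $n$.

**Probes.** Let $\phi$ be supported on texts with $|t|\le\ell$. Map each pilot text $t$ to concept $r$ with probability $\phi(t,r)/\ell$, and to a blank symbol otherwise. Concept $r$ then has probability $\nu[\phi]_r/(cR\ell)$. If $\|\nu[\phi]-\mu[\phi]\|>\eta$, the distributions induced by $\nu$ and $\mu$ are at $\ell_1$ distance more than $\eta/(c\ell)$. So $O(\ell^2\sqrt R\,\eta^{-2}\ln(1/\eta))$ texts suffice, with error probability $\eta$.

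For (P1), take $\ell=k$ and let $\eta\to0$ slowly. For (P4), take $\ell=\ln R$ and $\eta=R^{-1/5}$, which needs $R^{9/10+o(1)}$ texts.

**Long texts.** For (P2), accept if the pilot has at most $2n\varepsilon_k/c$ long texts. Their number is Poisson. Its mean is at most $n\varepsilon_k/c$ under $\mu$, and exceeds $3n\varepsilon_k/c$ when (P2) fails.

For the second part of (P4), accept if no pilot text has more than $\ln R$ concepts. The expected number of such texts is at most $n\sum_{j>\ln R}\Delta^j/j!=o(1)$ under $\mu$. It exceeds $n/(c\sqrt R)$ when the property fails.

**Pairs.** From each pilot text with $2\le|t|\le k$, select a uniformly random pair of its concepts. Accept if no pair is selected twice. The numbers of selections of the pairs $e$ are independent Poisson variables with means $n\pi_e$, where $A_{rs}\le cRk^2\pi_{\{r,s\}}/2$.

Under $\mu$, (2) gives $\pi_e=O(R^{-2})$. The rejection probability is therefore $O(n^2/R^2)=o(1)$.

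Let $\kappa\to\infty$ with $\kappa\le\ln R$. We have $\Pr\{\mathrm{Poisson}(v)\ge2\}\ge\min(1,v^2)/4$. Hence the test accepts with probability at most $e^{-\kappa/4}$ unless
$$\sum_e\min\big(1,(n\pi_e)^2\big)\le\kappa .$$
If this inequality holds, at most $\kappa$ pairs have $n\pi_e>1$. Let $V$ be the set of their concepts. Then (P3) holds with $\Gamma=c^2k^4\kappa R^2/n^2$. For $\kappa$ growing slowly enough, $\Gamma=o(R)$ when $n=\omega(\sqrt R)$, and $\Gamma=o(\ln R)$ when $n=\omega(R/\sqrt{\ln R})$. ∎

## B Advance of the learning front: proof of Lemma 3

We adapt the shift argument for potential functions of Yedla et al. [16]. Two pigeonhole steps make the constants independent of $R$. Take
$$w=\lceil4L/\gamma\rceil,\qquad B=\lceil8Lw/\gamma\rceil,\qquad J=\lceil8LB/\gamma\rceil .$$

By induction, $u_i^j$ is coordinatewise nondecreasing in $j$ and nonincreasing in $i$. So there is $j<J$ with $\sum_i\|u_i^{j+1}-u_i^j\|\le B/J$. There is also $I\in[1,B]$ with $\|u^{j+1}_I-u^{j+1}_{I+w}\|\le w/B$. Put $v_i=u^{j+1}_{\min(i,I)}$ and $v_*=u_I^{j+1}$. By (2), for $i\le I$,
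$$|H_{i,r}(v)-H_{i,r}(u^j)|\le L(w/B+B/J)\le\gamma/4 .$$

Let $\sigma_i=v_{i-1}-v_i\ge0$. If $\sigma_{i,r}>0$, then $1\le i\le I$ and $v_{i,r}<y_r$. In that case (7) gives $H_{i,r}(v)\le\psi'(v_{i,r})+\gamma/2$. Write $\langle a,b\rangle=R^{-1}\sum_ra_rb_r$. Convexity of $\psi$ yields
$$\sum_i\langle\sigma_i,H_i(v)\rangle\le\Psi(y)-\Psi(v_*)+\frac\gamma2\|y-v_*\|. \tag{11}$$

The left side equals $\sum_\ell\langle\bar\sigma_\ell,h(\bar v_\ell)\rangle$, where $\bar\sigma_\ell=\bar v_{\ell-1}-\bar v_\ell$. We have $\|\bar\sigma_\ell\|\le1/w$ and $\sum_\ell\|\bar\sigma_\ell\|=\|y-v_*\|$. Since $\partial Q/\partial x_r=h_r/R$, (2) gives
$$Q(\bar v_{\ell-1})-Q(\bar v_\ell)\le\langle\bar\sigma_\ell,h(\bar v_\ell)\rangle+L\|\bar\sigma_\ell\|^2 .$$
Summing over $\ell$ and using (11),
$$U(y)-U(v_*)\le\Big(\frac\gamma2+\frac Lw\Big)\|y-v_*\|\le\frac{3\gamma}4\|y-v_*\| .$$

On the other hand, $y$ maximizes $U-\gamma\|\cdot\|$ and $v_*\le y$, so $U(y)-U(v_*)\ge\gamma\|y-v_*\|$. Hence $v_*=y$. Since $y\ge u^J_1\ge u_I^{j+1}=v_*$, the lemma follows. ∎

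## C Calculation of the total variation distance

### C.1 A criterion for imitation

Let $W_t\ge0$ be random weights, and let $Z=\sum_t\mu(t)W_t$. The *unnormalized pilot* is the Poisson corpus with intensities $n\mu(t)W_t$. Suppose that, for some family $\mathcal G$ of pilots:

1. $n|Z-1|\to0$ in probability;
2. $\mathbb E\prod_tW_t=1$ for each fixed pilot in $\mathcal G$, the product running over its texts with multiplicity;
3. the unnormalized pilot lies in $\mathcal G$ whp.

Then the language $\mu W/Z$ imitates $\mu$. Indeed, by condition 1 its pilot can be coupled to equal the unnormalized pilot whp. Given $W$, the latter has density $e^{-n(Z-1)}\prod_tW_t$ with respect to the pilot from $\mu$. By conditions 1 and 3, the probability that it lies in any set $\mathcal A$ is at most
$$o(1)+e^{o(1)}\,\mathbb E_\mu\Big[\mathbf 1_{\mathcal A\cap\mathcal G}\ \mathbb E\prod_tW_t\Big]\le\Pr\nolimits_\mu(\mathcal A)+o(1),$$
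uniformly in $\mathcal A$. This bounds the total variation distance.

### C.2 The language of Proposition 4

As in block models with equal expected degrees [21], the hidden labels have no effect on trees. Let $\mathcal G$ consist of the pilots whose short texts form an acyclic concept-text graph.

By (8), averaging $W_t$ over the blocks of the concepts outside a subset $t_0\subseteq t$ gives $W_{t_0}$. Also $W_{t_0}=1$ when $|t_0|\le1$. In a forest, some text shares at most one concept with all the others. Averaging out such texts one at a time proves condition 2.

Let $t$ and $t'$ be short, with $|t\cap t'|=j$. If $j\le1$, then $\mathbb EW_tW_{t'}=1$. If $j\ge2$, then (8) and $\alpha_\ell\ge1/R$ give
$$\mathbb EW_tW_{t'}=\sum_{\ell,\ell'}\alpha_\ell\alpha_{\ell'}\big(\mathbb E[g_\ell g_{\ell'}]\big)^j\le\sum_\ell\alpha_\ell^{2-j}\sum_{\ell'}\alpha_{\ell'}\mathbb E[g_\ell g_{\ell'}]=\sum_\ell\alpha_\ell^{2-j}\le MR^{j-2}.$$
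Therefore, by (2),
$$\Theta:=\sum_{\substack{t,t'\text{ short}\\|t\cap t'|\ge2}}\mu(t)\mu(t')\,\mathbb EW_tW_{t'}\le\sum_{j=2}^kR^je^{2\Delta}(\Delta/R)^{2j}MR^{j-2}=O\Big(\frac{\ln R}{R^2}\Big).$$
The hypothesis on $n$ gives $n^2\Theta\to0$. Since $\mathbb EZ=1$ and $\operatorname{Var}Z\le\Theta$, condition 1 holds and $Z\to1$.

For condition 3, the expected number of pairs of short pilot texts sharing at least two concepts is at most $n^2\Theta$. Suppose there is no such pair but the graph has a cycle, and take a shortest one. It has $q\ge3$ texts. Consecutive texts share exactly one concept, and other pairs are disjoint.

For such a cycle, averaging out the unshared concepts gives $\mathbb E\prod W_t=\operatorname{tr}\Pi^q$, where
$$\Pi(i,i')=a_{i'}\sum_\ell\alpha_\ell g_\ell(i)g_\ell(i').$$
This is a stochastic $M\times M$ matrix, so the trace is at most $M$. Summing over the $q$ shared concepts and using (2), the expected number of such cycles is at most
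$$M\sum_{q\ge3}n^qR^q\big(e^\Delta\Delta^2/R^2\big)^q=O(Mn^3/R^3)=o(1).$$

Finally, the seed adds expected mass $O(S^2/R)$, and $nS^2/R=o((\ln R)^{2/5-1/2})=o(1)$. It therefore changes the normalizing constant by $o(1)$ and the law of the pilot by $o(1)$.

### C.3 The language of Proposition 5

Let $\mathcal G$ consist of the pilots whose texts are pairwise disjoint. Condition 2 holds by independence. Here $\mathbb EW_tW_{t'}=\gamma^{-|t\cap t'|}$, so by (2),
$$\Theta:=\sum_{t\cap t'\ne\emptyset}\mu(t)\mu(t')\,\mathbb EW_tW_{t'}\le e^{2\Delta}\Big[\Big(1+\frac{\Delta^2}{\gamma R^2}\Big)^R-1\Big]=O(1/R).$$
Again $\mathbb EZ=1$ and $\operatorname{Var}Z\le\Theta$, and the expected number of intersecting pairs in the unnormalized pilot is at most $n^2\Theta$. Since $n=o(\sqrt R)$, conditions 1 and 3 follow. On the event $Z=0$, whose probability tends to zero, $\nu$ may be defined arbitrarily. ∎
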